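\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\K}{\mathbb{K}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\T}{^{\intercal}}
\newcommand{\MM}{\mathrm{MM}_{\omega}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\alg}[2]{\langle #1\,{:}\,#2\rangle}
\newcommand{\syrk}{\textsc{syrk}}

\title{On Multiplying a Matrix by its Transpose\\ with Any Bilinear Matrix Product Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

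\begin{abstract}
We turn any bilinear algorithm that multiplies $m\times m$ matrices with $r$ products into an algorithm that multiplies an $m^2\times m^2$-block matrix by its transpose with $r$ recursive calls and $r(r-1)/2$ general products. The base field must have a skew-orthogonal matrix, as $\CC$ and all fields of positive characteristic do. At the exponent $\omega=\log_m r$ of the given algorithm, the cost is asymptotically one half of a general product. The factor $2/(2^\omega-3)$ of Dumas, Pernet and Sedoglavic is larger for every $\omega<\log_2 7$. We show that a non-commutative block reduction cannot go below one half unless it yields a general product algorithm of smaller exponent. Over an arbitrary field, $\RR$ included, our construction gives the factor $1/(2-2^{2-\omega})<1$. Last, given only a black-box routine of exponent $\omega>2$, we obtain the factor $2^{2-\omega}$ with a skew-orthogonal matrix, and some factor below one without it.
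\end{abstract}

\section{Introduction}

Since Strassen~\cite{Str69}, fast matrix multiplication has rested on bilinear algorithms. One that multiplies $m\times m$ matrices with $r$ products, where $m\ge2$, will be called an \emph{$\alg{m}{r}$ algorithm}. Used recursively, it has exponent $\log_m r$. Over every field, such algorithms now achieve every exponent above $9/4$ (see~\cite{OAI26,Lu26,Pas26} and~\cite[Ch.~15]{BCS97}). Throughout, $2<\omega\le3$, and $\MM(n)=C_\omega n^\omega+o(n^\omega)$ bounds the number of field operations of a given routine for the general $n\times n$ product.

We study the product $A\cdot A\T$, known as \syrk{} in the \textsc{blas}. Its exponent is that of the general product, so algorithms are compared by the factor in front of $\MM(n)$. Plain divide and conquer gives $2/(2^\omega-4)$~\cite[\S~6.3.1]{DGP08}. Dumas, Pernet and Sedoglavic~\cite{DPS20,DPS23} obtained $2/(2^\omega-3)$ over fields with a \emph{skew-orthogonal} matrix, that is, a square matrix $Y$ with $Y\cdot Y\T=-\Id$. Their factor is $1/2$ at Strassen's exponent. It grows as the general product gets faster, and nothing is saved once $\omega\le\log_25\approx2.32$. Over $\RR$, computer searches on $4\times4$ blocks gave $26/(4^\omega-8)$~\cite{RZL25}, then $22/(4^\omega-12)$~\cite{KGP25}, and recently $18/(4^\omega-14)$~\cite{YJ26}. None of these is below one for $\omega\le5/2$.

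We prove that the saving of one half is available for every bilinear algorithm.

\begin{theorem}\label{thm:main}
Suppose that an $\alg{m}{r}$ algorithm over a field $\K$ is given, and let $\omega\ge\log_m r$.
\begin{enumerate}
\item[(i)] If $\K$ has a skew-orthogonal matrix, then an $m^2\times m^2$-block matrix can be multiplied by its transpose with $r$ recursive calls and $r(r-1)/2$ general block products. For an $n\times n$ matrix this takes at most $\frac12\MM(n)+o(n^\omega)$ field operations.
\item[(ii)] With no assumption on $\K$, an $n\times n$ matrix can be multiplied by its transpose in at most $\frac{1}{2-2^{2-\omega}}\MM(n)+o(n^\omega)$ field operations.
\end{enumerate}
\end{theorem}

The case of interest is $\omega=\log_m r$, where the symmetric product is compared with the very algorithm from which it is built. Bounds of this form, including the earlier ones, have to be read in this way. Indeed, no single bilinear algorithm has the optimal exponent~\cite{CW82}, and at a non-optimal $\omega$ any factor can be lowered by switching to a faster general algorithm, which owes nothing to symmetry. The block count in~(i) involves no such switch: it is $r(r+1)/2$ products, against $r^2$ for the general product with the same blocks. Conversely, Theorem~\ref{thm:lower} extracts a general algorithm of exponent below $\omega$ from any non-commutative block reduction with factor below $1/2$. In this sense~(i) is best possible.

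The algorithm of~\cite{DPS20} was found by searching the orbit of Strassen's algorithm for a point whose products are fixed or exchanged in pairs by transposition. We use the same kind of symmetry, but we create it by composing the given algorithm with its own transpose (Section~\ref{sec:tensors}). Section~\ref{sec:syrk} derives the \syrk{} algorithms, and Section~\ref{sec:analysis} analyzes them. One exponent escapes Theorem~\ref{thm:main}, namely the optimal one, should it exceed $2$ and be attained by some routine. Section~\ref{sec:blackbox} gives weaker factors, still below one, which hold there too.

\section{Bilinear algorithms and their transposes}\label{sec:tensors}

An $\alg{m}{r}$ algorithm is encoded by a tensor $\sum_{s=1}^r u_s\otimes v_s\otimes w_s$, where $u_s,v_s,w_s$ are $m\times m$ matrices over $\K$. It computes a product $M\cdot N$ as
\[
(M\cdot N)_{ad}=\sum_{s=1}^r w_s(a,d)\Bigl(\sum_{i,k}u_s(i,k)M_{ik}\Bigr)\Bigl(\sum_{l,j}v_s(l,j)N_{lj}\Bigr).
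\]
Its correctness is expressed by Brent's equations~\cite{Bre70}:
\begin{equation}\label{eq:brent}
\sum_{s=1}^r u_s(i,k)\,v_s(l,j)\,w_s(a,d)=\delta_{ia}\,\delta_{kl}\,\delta_{jd}
\qquad(1\le i,j,k,l,a,d\le m).
\end{equation}
Because $M\cdot N=(N\T\cdot M\T)\T$, the tensor $\sum_t v_t\T\otimes u_t\T\otimes w_t\T$ is also an $\alg{m}{r}$ algorithm, which we call the \emph{transpose} of the first. Permuted copies of an algorithm and their Kronecker products are classical tools; see~\cite{HM73} and~\cite[Ch.~14--15]{BCS97}.

\subsection{Design of a self-transposed matrix product}

The Kronecker product of an algorithm with its transpose multiplies $m^2\times m^2$ matrices, and its products are indexed by pairs $(s,t)$. Transposition exchanges the two Kronecker factors. After a reordering of the indices, the right operand of product $(s,t)$ is therefore given by the same linear form as the left operand of product $(t,s)$.

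To make this precise, we index rows by pairs $ij$ and columns by pairs $kl$, all in $\{1,\dots,m\}^2$. For a family $X=(X_{ij,kl})$ of blocks and $1\le s,t\le r$, let
\begin{equation}\label{eq:encode}
E_{st}(X)=\sum_{i,j,k,l}u_s(i,k)\,v_t(l,j)\,X_{ij,kl}.
\end{equation}

\begin{lemma}\label{lem:key}
For any two families $X,Z$ of square blocks of a common size, and all $a,b,c,d$,
\begin{equation}\label{eq:key}
\sum_{s,t=1}^r w_s(a,d)\,w_t(c,b)\;E_{st}(X)\cdot E_{ts}(Z)=\sum_{k,l=1}^m X_{ab,kl}\cdot Z_{cd,lk}.
\end{equation}
\end{lemma}

\begin{proof}
The block $Z_{i'j',k'l'}$ has coefficient $u_t(i',k')\,v_s(l',j')$ in $E_{ts}(Z)$. Hence the coefficient of $X_{ij,kl}\cdot Z_{i'j',k'l'}$ on the left of~\eqref{eq:key} is
\begin{equation}\label{eq:factor}
\Bigl(\sum_s u_s(i,k)\,v_s(l',j')\,w_s(a,d)\Bigr)\Bigl(\sum_t u_t(i',k')\,v_t(l,j)\,w_t(c,b)\Bigr).
\end{equation}
By~\eqref{eq:brent}, this equals $\delta_{ia}\delta_{kl'}\delta_{j'd}\cdot\delta_{i'c}\delta_{k'l}\delta_{jb}$, which is its coefficient on the right.
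\end{proof}

\subsection{Specialization to a matrix and its transpose}

Take $Z_{ij,kl}=X_{ij,kl}\T$ and write $S_{st}=E_{st}(X)$. The products in~\eqref{eq:key} become $P_{st}=S_{st}\cdot S_{ts}\T$. Each of the $r$ products $P_{ss}$ multiplies a matrix by its transpose. The others come in $r(r-1)/2$ pairs with $P_{ts}=P_{st}\T$, and one product per pair is enough. These two families correspond to the sets $J$ and $H$ of~\cite[\S~2.2.1]{DPS20}.

The result is not yet $X\cdot X\T$, since~\eqref{eq:key} matches column $kl$ with column $lk$ instead of with itself. The next section corrects this by a change of basis on the columns.

\section{Fast \texorpdfstring{$m^2\times m^2$}{m2 x m2}-block recursive \syrk}\label{sec:syrk}

In order to cover all fields, we allow a fixed symmetric matrix between $A$ and $A\T$.

\begin{definition}
A \emph{skew pair of order $e$} is a pair $(Q_0,Y_0)$ of $e\times e$ matrices over $\K$ such that $Q_0\T=Q_0$ and $Y_0\cdot Q_0\cdot Y_0\T=-Q_0$.
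\end{definition}

We fix such a pair. In any dimension divisible by $e$, we write $Q$ and $Y$ for the block diagonal matrices made of copies of $Q_0$ and of $Y_0$. Multiplying by either costs a constant number of operations per entry. We set $[X,Z]=X\cdot Q\cdot Z\T$, so that
\begin{equation}\label{eq:bracket}
[X,Z]\T=[Z,X]\qquad\text{and}\qquad[XY,XY]=-[X,X].
\end{equation}

The change of basis is a block version of the classical equivalence over $\mathbb Z$ between the quadratic forms $u^2+v^2-w^2$ and $u^2+2xz$. It needs no division by $2$. A version for characteristic two is used for another purpose in~\cite[\S~5.2.3]{DPS20}.

\begin{lemma}\label{lem:basis}
Let $U,V,W$ be matrices of the same shape, with a number of columns divisible by $e$. Put $X=WY-U$, $Z=V-WY$ and $U'=U+Z$. Then
\[
[U,U]+[V,V]+[W,W]=[U',U']+[X,Z]+[Z,X].
\]
\end{lemma}

\begin{proof}
As $U+X=WY$, the right-hand side equals
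\[
[U,U]+[Z,Z]+[WY,Z]+[Z,WY]=[U,U]+[Z+WY,Z+WY]-[WY,WY].
\]
Now $Z+WY=V$, and $-[WY,WY]=[W,W]$ by~\eqref{eq:bracket}.
\end{proof}

Algorithm~\ref{alg:main} applies this lemma once to each pair of block columns $kl$ and $lk$ with $k<l$, always with block column $11$ in the role of $U$. It then evaluates~\eqref{eq:key}. We write $A_{*,kl}$ for block column $kl$ of $A$.

\begin{algorithm}[htbp]
\caption{Symmetric product from an $\alg{m}{r}$ algorithm}\label{alg:main}
\begin{algorithmic}[1]
\Require $A=(A_{ij,kl})$ with $m^2\times m^2$ square blocks of dimension divisible by $e$; an $\alg{m}{r}$ algorithm $(u_s,v_s,w_s)_s$; a skew pair of order $e$.
\Ensure $C=A\cdot Q\cdot A\T$.
\State $B\gets A$
\For{$1\le k<l\le m$} \Comment{change of basis on the columns}
  \State $B_{*,kl}\gets A_{*,lk}\cdot Y-B_{*,11}$
  \State $B_{*,lk}\gets A_{*,kl}-A_{*,lk}\cdot Y$
  \State $B_{*,11}\gets B_{*,11}+B_{*,lk}$
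\EndFor
\State $S_{st}\gets E_{st}(B)$ for $1\le s,t\le r$ \Comment{Equation~\eqref{eq:encode}}
\State $P_{ss}\gets S_{ss}\cdot Q\cdot S_{ss}\T$ for $1\le s\le r$ \Comment{$r$ recursive calls}
\State $P_{st}\gets(S_{st}\cdot Q)\cdot S_{ts}\T$ for $s<t$ \Comment{$r(r-1)/2$ general products}
\State $P_{ts}\gets P_{st}\T$ for $s<t$
\State $C_{ab,cd}\gets\sum_{s,t}w_s(a,d)\,w_t(c,b)\,P_{st}$ for $1\le a,b,c,d\le m$
\State \Return $C$
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Appendix~\ref{app:proof}]\label{prop:correct}
For every $\alg{m}{r}$ algorithm and every skew pair, Algorithm~\ref{alg:main} returns $A\cdot Q\cdot A\T$.
\end{proposition}

An input whose dimension is not divisible by $em^2$ is padded with zero rows and columns. Below a fixed dimension, the recursion stops and the classical method is used.

\subsection{Fields with a skew-orthogonal matrix}\label{ssec:skew}

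If $Y_0$ is an $e\times e$ skew-orthogonal matrix, then $(\Id_e,Y_0)$ is a skew pair and Algorithm~\ref{alg:main} computes $A\cdot A\T$. One can take $e=1$ when $-1$ is a square in $\K$. In positive characteristic one can always take $e=2$ and $Y_0=\left(\begin{smallmatrix}x&y\\-y&x\end{smallmatrix}\right)$ with $x^2+y^2=-1$~\cite[\S~3.1]{DPS20}.

\begin{example}
Strassen's algorithm gives $7$ recursive calls and $21$ general products on $4\times4$ blocks, thus $28$ products in all. Two levels of~\cite[Algorithm~2]{DPS20} use $9$ and $20$, thus $29$. In characteristic other than two, the $\alg{4}{48}$ algorithm of~\cite{DPS25} gives $48$ recursive calls and $1128$ general products on $16\times16$ blocks. The same algorithm needs $2304$ block products for a general multiplication.
\end{example}

\subsection{Arbitrary fields}\label{ssec:any}

Over $\RR$ there is no skew pair with $Q_0=\Id$. Every field, however, has the skew pair
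\begin{equation}\label{eq:split}
Q_0=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad Y_0=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\end{equation}
With this pair, Algorithm~\ref{alg:main} counts the even-numbered columns of its input with the wrong sign. Negating one quarter of the input restores the off-diagonal block of the result. Two symmetric products of half the dimension then restore the diagonal blocks.

\begin{algorithm}[htbp]
\caption{Symmetric product over an arbitrary field}\label{alg:any}
\begin{algorithmic}[1]
\Require $A\in\K^{n\times n}$ with $n$ even; an $\alg{m}{r}$ algorithm.
\Ensure $C=A\cdot A\T$.
\State Let $A_{11}$ and $A_{12}$ be the odd and the even columns of the upper half of $A$
\State Let $A_{21}$ and $A_{22}$ be the odd and the even columns of the lower half of $A$
\State $A'\gets A$ with the entries of $A_{22}$ negated
\State $D\gets A'\cdot Q\cdot(A')\T$ \Comment{Algorithm~\ref{alg:main} with the pair~\eqref{eq:split}}
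\State $R_1\gets A_{12}\cdot A_{12}\T$, \quad $R_2\gets A_{22}\cdot A_{22}\T$ \Comment{$2$ recursive calls}
\State \Return $D+2\left(\begin{smallmatrix}R_1&0\\0&R_2\end{smallmatrix}\right)$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:any}
Over every field, Algorithm~\ref{alg:any} returns $A\cdot A\T$.
\end{proposition}

\begin{proof}
The blocks of $A\cdot A\T$ are $C_{ij}=A_{i1}A_{j1}\T+A_{i2}A_{j2}\T$. The matrix $D$ is symmetric, with
\[
D_{21}=A_{21}A_{11}\T-(-A_{22})A_{12}\T=C_{21},\qquad
D_{ii}=A_{i1}A_{i1}\T-A_{i2}A_{i2}\T=C_{ii}-2R_i.\qedhere
\]
\end{proof}

\subsection{Hermitian products}

Let $x\mapsto\overline x$ be an automorphism of order two of $\K$. Both algorithms adapt to $A\cdot\overline A\T$. Replace every transpose by a conjugate transpose, also in the definition of a skew pair. Replace $v_t$ by $\overline{v_t}$ in~\eqref{eq:encode}, and $w_t(c,b)$ by $\overline{w_t(c,b)}$ in the reconstruction of $C$. The conjugate transpose of $S_{ts}$ then has coefficients $\overline{u_t(i',k')}\,v_s(l',j')$. So the first factor of~\eqref{eq:factor} is unchanged and the second is conjugated, which preserves its value $0$ or $1$. The other proofs are unchanged.

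The bound of Theorem~\ref{thm:main}(i) therefore holds for Hermitian products over $\mathbb F_{q^2}$, where $y\overline y=-1$ has a solution. That of Theorem~\ref{thm:main}(ii) holds for Hermitian products over $\CC$, counting complex operations.

\section{Analysis and minimality}\label{sec:analysis}

\subsection{Complexity bounds}

The bilinear algorithm and the skew pair are fixed, and the lower order terms depend on them. We use the following standard form of the master theorem.

\begin{lemma}\label{lem:master}
Let $T$ be a non-negative function on an infinite set of positive integers, and let $\kappa\ge0$. Suppose that, for large $n$ in this set,
\[
T(n)\le\sum_{j=1}^q T(h_j(n))+\kappa n^\omega+o(n^\omega),
\]
where $h_j(n)=\theta_jn+O(1)$ lies in the set, $\theta_j>0$, and $\sigma=\sum_j\theta_j^\omega<1$. Then $T(n)\le\frac{\kappa}{1-\sigma}n^\omega+o(n^\omega)$.
\end{lemma}

\begin{proof}
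The function $f(n)=T(n)/n^\omega$ satisfies $f(n)\le(\sigma+o(1))\max_jf(h_j(n))+\kappa+o(1)$. Each $\theta_j$ is below $1$, so $h_j(n)<n$ for large $n$, and $f$ is bounded by induction. Since $h_j(n)\to\infty$, the number $L=\limsup f$ satisfies $L\le\sigma L+\kappa$.
\end{proof}

Together with Propositions~\ref{prop:correct} and~\ref{prop:any}, the next result proves Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:cost}
Given an $\alg{m}{r}$ algorithm and $\omega\ge\log_mr$, let
\[
\gamma=\frac{r(r-1)}{2\,(m^{2\omega}-r)}.
\]
Then $\gamma\le1/2$, with equality when $\omega=\log_mr$. On $n\times n$ inputs, Algorithm~\ref{alg:main} uses at most $\gamma\,\MM(n)+o(n^\omega)$ field operations, and Algorithm~\ref{alg:any} uses at most $\frac{\gamma}{1-2^{1-\omega}}\MM(n)+o(n^\omega)$.
\end{theorem}

\begin{proof}
The first claim follows from $m^{2\omega}\ge r^2$. Let $T_1(n)$ be the cost of Algorithm~\ref{alg:main} for $n$ divisible by $e$. After padding, the blocks have dimension $h=e\lceil n/(em^2)\rceil$. Apart from its products, the algorithm performs a bounded number of block additions, scalings, and multiplications by $Q$ or $Y$. Hence
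\[
T_1(n)\le r\,T_1(h)+\frac{r(r-1)}2\,\MM(h)+O(n^2).
\]
As $\omega>2$, Lemma~\ref{lem:master} applies with $\sigma=r\,m^{-2\omega}\le1/r$ and $\kappa=\frac{r(r-1)}2m^{-2\omega}C_\omega$. It gives the constant $\kappa/(1-\sigma)=\gamma\,C_\omega$. Padding an arbitrary dimension to a multiple of $e$ affects only the lower order term.

The cost $T_2(n)$ of Algorithm~\ref{alg:any} satisfies
\[
T_2(n)\le2\,T_2(\lceil n/2\rceil)+T_1(2\lceil n/2\rceil)+O(n^2).
\]
We conclude by Lemma~\ref{lem:master} with $\sigma=2^{1-\omega}$ and $\kappa=\gamma\,C_\omega$.
\end{proof}

Table~\ref{tab:factors} compares these bounds with earlier ones. The factor $1/2$ improves on~\cite{DPS20} for every bilinear algorithm of exponent below $\log_27$. Over $\RR$, the factor of Theorem~\ref{thm:main}(ii) is smaller than all the real factors quoted in the introduction when $\omega\le2.63$. At the exponents used in practice, the real scheme of~\cite{YJ26} remains better.

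\begin{table}[htbp]
\centering\small
\begin{tabular}{lllccccc}
\toprule
Field & Source & Factor & $\omega=\log_27$ & $\log_448$ & $2.5$ & $2.38$ & $2.26$\\
\midrule
with a skew- & \cite{DPS20} & $2/(2^\omega-3)$ & 0.500 & 0.509 & 0.753 & 0.907 & 1.117\\
orthogonal matrix & Thm.~\ref{thm:main}(i) & $1/2$ & 0.500 & 0.500 & 0.500 & 0.500 & 0.500\\
\midrule
$\RR$ & \cite{YJ26} & $18/(4^\omega-14)$ & 0.514 & 0.529 & 1.000 & 1.374 & 2.013\\
any & Thm.~\ref{thm:main}(ii) & $1/(2-2^{2-\omega})$ & 0.700 & 0.703 & 0.773 & 0.812 & 0.858\\
\bottomrule
\end{tabular}
\caption{Cost of $A\cdot A\T$ relative to a general product by a bilinear algorithm of exponent $\omega$.}\label{tab:factors}
\end{table}

\begin{remark}
The saving can also be counted exactly. Suppose that $-1$ is a square in $\K$, that $n=m^{2k}$, and that general products are computed recursively by the $\alg{m}{r}$ algorithm. A general $n\times n$ product then takes $r^{2k}$ multiplications, not counting those by constants. The corresponding number $N_k$ for Algorithm~\ref{alg:main} satisfies $N_0=1$ and $N_k=rN_{k-1}+\frac{r(r-1)}2r^{2k-2}$. Therefore $N_k=(r^{2k}+r^k)/2$.
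\end{remark}

\begin{remark}
Symmetric indefinite factorization needs products $A\cdot D\cdot A\T$, where $D$ has diagonal blocks of dimension one or two. Over a finite field, these are reduced in~\cite[\S~5]{DPS20} to one \syrk{} with at most two more columns. The factor $1/2$ applies to that call as well.
\end{remark}

\subsection{Minimality of the factor one half}\label{ssec:lower}

We consider reductions that make no use of commutativity between blocks. Let $\mathcal F$ be the free associative $\K$-algebra on the $2p^2$ letters $x_{ik}$ and $x_{ik}^*$, for $1\le i,k\le p$. The letters stand for the blocks of $A$ and their transposes. Let $*$ be the $\K$-linear anti-involution of $\mathcal F$ that exchanges $x_{ik}$ and $x_{ik}^*$. For a matrix $L$ over $\mathcal F$, put $(L^*)_{ij}=(L_{ji})^*$.

\begin{definition}\label{def:reduction}
A \emph{non-commutative block reduction} on $p\times p$ blocks consists of finitely many square matrices $L_s,R_s$ of dimension $g_s$ and $G_t$ of dimension $d_t$, whose entries are linear forms in the letters. Every sum $\sum_kx_{ik}x_{jk}^*$ must be a $\K$-linear combination of entries of the matrices $L_sR_s$, $(L_sR_s)^*$ and $G_tG_t^*$. When $\sum_td_t^\omega<p^\omega$, the \emph{factor} of the reduction at $\omega$ is
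\[
\frac{\sum_sg_s^\omega}{p^\omega-\sum_td_t^\omega}.
\]
\end{definition}

This is the factor given by Lemma~\ref{lem:master} when the $L_sR_s$ are general products and the $G_tG_t^*$ are recursive calls. The definition covers the schemes of~\cite{RZL25,YJ26}, and that of~\cite{DPS20} with the skew-orthogonal matrices constructed there. It also covers Algorithm~\ref{alg:main} in the setting of Section~\ref{ssec:skew}: order the columns of each block so that $Y=Y_0\otimes\Id$, and take $p=em^2$ and $g_s=d_t=e$.

The following argument treats the blocks of $A\T$ as independent of those of $A$. That viewpoint also underlies the lower bounds on numbers of products in~\cite[\S~5]{DPS23} and~\cite{YJ26}.

\begin{theorem}\label{thm:lower}
A non-commutative block reduction whose factor at some $\omega>2$ is below $1/2$ yields an algorithm for the general $n\times n$ product in $O(n^{\omega'})$ operations, for some $\omega'<\omega$.
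\end{theorem}

\begin{proof}
The hypothesis reads $2\sum_s(g_s/p)^\omega+\sum_t(d_t/p)^\omega<1$. By continuity, it also holds at some $\omega'$ with $2<\omega'<\omega$.

Let $M$ and $N$ be arbitrary matrices with $p\times p$ blocks of dimension $h$. Since $\mathcal F$ is free, there is an algebra homomorphism $\mathcal F\to\K^{h\times h}$ with $x_{ik}\mapsto M_{ik}$ and $x_{jk}^*\mapsto N_{kj}$. It need not be compatible with $*$. It sends $\sum_kx_{ik}x_{jk}^*$ to the block $(M\cdot N)_{ij}$.

Each of $L_sR_s$, $(L_sR_s)^*=R_s^*L_s^*$ and $G_tG_t^*$ is a product of two matrices of linear forms. Its image is thus one general product, of dimension $g_sh$ or $d_th$, whose operands are formed in $O(h^2)$ operations. We compute these products recursively. With $h=\lceil n/p\rceil$, the total cost satisfies
\[
T(n)\le2\sum_sT(g_sh)+\sum_tT(d_th)+O(n^2).
\]
Lemma~\ref{lem:master}, applied with the exponent $\omega'$, gives $T(n)=O(n^{\omega'})$.
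\end{proof}

Over $\RR$ a gap remains. We do not know whether an arbitrary real $\alg{m}{r}$ algorithm yields a reduction with the block counts of Theorem~\ref{thm:main}(i).

\section{\syrk{} from a black-box product}\label{sec:blackbox}

We now assume only a routine of cost $\MM(n)$, with no bilinear algorithm to match its exponent.

\begin{theorem}\label{thm:blackbox}
Given any general product routine of cost $\MM(n)$ with $\omega>2$, an $n\times n$ matrix can be multiplied by its transpose in at most $c\,\MM(n)+o(n^\omega)$ field operations, where
\begin{enumerate}
\item[(i)] $c=2^{2-\omega}$, if $\K$ has a skew-orthogonal matrix;
\item[(ii)] $c=(p^\omega+5p)/(p+1)^\omega$ for any fixed integer $p\ge2$, if the characteristic of $\K$ is not two.
\end{enumerate}
In particular, some $c<1$ is achievable over every field and for every such $\omega$.
\end{theorem}

The factor in~(i) is below $2/(2^\omega-3)$ for $\omega<\log_26\approx2.58$, a range that contains the optimal exponent. The saving in~(ii) is small: $\omega=9/4$ and $p=59$ give $c\approx0.992$.

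\subsection{Halving the inner dimension}

The idea is to recover $A\cdot A\T$ from one rectangular product and its transpose. It comes from the 2M method of~\cite[\S~4.1]{DPS20} and from the modular \syrk{} in~\cite[\S~6]{Cad26}, which Caday credits to Parrish. Lemma~\ref{lem:basis} makes it available in every characteristic.

\begin{proof}[Proof of Theorem~\ref{thm:blackbox}(i)]
Use the skew pair $(\Id_e,Y_0)$, and pad $A$ so that $n=2eq$ for an integer $q$. Cut $A$ into groups of $e$ columns, named $V_1,W_1,\dots,V_q,W_q$. Start from the zero $n\times e$ matrix $U_0$. For $j=1,\dots,q$, apply Lemma~\ref{lem:basis} to $(U_{j-1},V_j,W_j)$, and call the results $X_j$, $Z_j$ and $U_j$. Let $X=(X_1\cdots X_q)$ and $Z=(Z_1\cdots Z_q)$, both of size $n\times n/2$. Summing the $q$ identities gives
\[
A\cdot A\T=U_q\cdot U_q\T+X\cdot Z\T+(X\cdot Z\T)\T.
\]
The matrices $X$, $Z$ and $U_q\cdot U_q\T$ cost $O(n^2)$ operations. The product $X\cdot Z\T$ consists of four general products of dimension $n/2$.
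\end{proof}

\subsection{Removing one block row and one block column}

Without a skew-orthogonal matrix, we spread the last block column over the others. A single general product with one block fewer in each direction then gives most of the result.

\begin{proof}[Proof of Theorem~\ref{thm:blackbox}(ii) and of the last assertion]
After padding, cut $A$ into $(p+1)\times(p+1)$ square blocks. For $0\le i\le p$, write block row $i$ as $(F_i\;\;H_i)$, where $F_i=(F_{i1}\cdots F_{ip})$ and $H_i$ is a single block. The blocks to compute are $C_{ij}=F_iF_j\T+H_iH_j\T$.

Let $\lambda_{ik}=\frac p2\delta_{ik}-1$ for $1\le i,k\le p-1$, and $\lambda_{ik}=0$ for all other indices. Define the block rows $N_i=(\lambda_{i1}H_i\;\cdots\;\lambda_{ip}H_i)$. Then $N_0=N_p=0$, and for $1\le i,j\le p-1$,
\begin{equation}\label{eq:simplex}
N_iN_j\T=\Bigl(\frac{p^2}4\delta_{ij}-p+(p-1)\Bigr)H_iH_j\T=\Bigl(\frac{p^2}4\delta_{ij}-1\Bigr)H_iH_j\T.
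\end{equation}
One general product of $p\times p$-block matrices gives all the blocks
\[
Z_{ij}=(F_i+N_i)\cdot(F_j-N_j)\T\qquad(0\le i\le p-1,\ 1\le j\le p).
\]
For $1\le i,j\le p-1$, the mixed terms cancel in $Z_{ij}+Z_{ji}\T=2(F_iF_j\T-N_iN_j\T)$. With~\eqref{eq:simplex}, this gives the first line below. The other two follow from $N_0=N_p=0$:
\begin{align*}
C_{ij}&=\tfrac12\bigl(Z_{ij}+Z_{ji}\T\bigr)+\tfrac{p^2}4\,\delta_{ij}\,H_i\cdot H_i\T&&(1\le i,j\le p-1),\\
C_{0j}&=Z_{0j}+\Bigl(H_0+\sum_k\lambda_{jk}F_{0k}\Bigr)\cdot H_j\T&&(1\le j\le p),\\
C_{ip}&=Z_{ip}+H_i\cdot\Bigl(H_p-\sum_k\lambda_{ik}F_{pk}\Bigr)\T&&(1\le i\le p-1).
\end{align*}
These lines need $p-1$, $p$ and $p-1$ further block products. The blocks $C_{00}$ and $C_{pp}$ are computed directly, with $p+1$ products each, and the remaining blocks follow by symmetry. There are $5p$ further block products in all. With $h=\lceil n/(p+1)\rceil$, the cost is at most $\MM(ph)+5p\,\MM(h)+O(n^2)$, which proves~(ii).

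Since $\omega>2$, we can choose $p$ with $p^{\omega-2}\ge5/2$. Then $(p+1)^\omega>p^\omega+\omega p^{\omega-1}>p^\omega+5p$, so $c<1$. In characteristic two, the matrix $(1)$ is skew-orthogonal and~(i) gives $c=2^{2-\omega}<1$.
\end{proof}

\appendix
\section{Proof of Proposition~\ref{prop:correct}}\label{app:proof}

The dimension of the blocks is divisible by $e$, so $Q$ is block diagonal for the partition of the columns of $A$. Hence
\[
A\cdot Q\cdot A\T=\sum_{k,l}[A_{*,kl},A_{*,kl}].
\]
Initially $B_{*,11}=A_{*,11}$. The pass of the loop for $k<l$ is Lemma~\ref{lem:basis} with $U=B_{*,11}$, $V=A_{*,kl}$ and $W=A_{*,lk}$. It stores $X$ in $B_{*,kl}$, $Z$ in $B_{*,lk}$ and $U'$ in $B_{*,11}$. Without changing the value of the sum, it thus replaces the terms of indices $11$, $kl$ and $lk$ by
\[
[B_{*,11},B_{*,11}]+[B_{*,kl},B_{*,lk}]+[B_{*,lk},B_{*,kl}].
\]
Columns $kl$ and $lk$ are not modified again, and the columns $kk$ with $k>1$ are never modified. After the loop we therefore have $A\cdot Q\cdot A\T=\sum_{k,l}[B_{*,kl},B_{*,lk}]$. Block by block, this reads
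\begin{equation}\label{eq:afterloop}
(A\cdot Q\cdot A\T)_{ab,cd}=\sum_{k,l}B_{ab,kl}\cdot Q\cdot B_{cd,lk}\T.
\end{equation}

Next, $P_{st}=S_{st}\cdot Q\cdot S_{ts}\T$ for all $s$ and $t$. For $s<t$ this is the definition. For $s=t$ it holds by induction on the depth of the recursion. For $s>t$ it follows from $Q\T=Q$.

Finally, apply Lemma~\ref{lem:key} to the families $X_{ij,kl}=B_{ij,kl}$ and $Z_{ij,kl}=Q\cdot B_{ij,kl}\T$. Then $E_{st}(X)=S_{st}$ and $E_{ts}(Z)=Q\cdot S_{ts}\T$. The left-hand side of~\eqref{eq:key} is the block $C_{ab,cd}$ returned by the algorithm, and its right-hand side is that of~\eqref{eq:afterloop}. \qed

\end{document}
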